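\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\hs}[1]{\|#1\|_{\mathrm{HS}}}
\newcommand{\tn}[1]{\|#1\|_{\mathrm{tr}}}

\begin{document}

\title{Sharp Hypercontractivity for\\ Ordered Multilinear Polynomials in Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

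\begin{abstract}
We find the optimal hypercontractive inequality for multilinear polynomials in independent $n\times n$ Ginibre matrices, with monomials in increasing order and matrix coefficients on the left. Put $N=n$ in the real case and $N=2n$ in the complex case. For every right unitarily invariant norm, and for all $2-N<p\leq q<\infty$ with $q\geq1$, the noise operator $T_\rho$ is a contraction from $L_p$ to $L_q$ exactly when $\rho^2\leq(p+N-2)/(q+N-2)$. For the Hilbert--Schmidt norm and $2-N<p\leq2\leq q$, the same formula holds, with an explicit $N$, for Haar unitary inputs and for every centered Gaussian ensemble with $\E GG^*=I$.

For complex Ginibre and Haar inputs, this determines the best exponential base in Heilman's noncommutative $(2K,2)$ inequality. For these inputs and $n\geq2$, the negative values of $p$ give a small ball estimate whose exponent does not depend on the degree.
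\end{abstract}
\maketitle

\section{Introduction}

\subsection{The optimal noncommutative hypercontractive inequality}

A matrix-valued function on $\{-1,1\}^m$ can be evaluated at noncommuting matrices once an order is chosen in each monomial of its Fourier expansion. Following Heilman \cite{Hei16}, we consider the \emph{ordered polynomials}
\begin{equation}\label{eq:Q}
Q(X_1,\ldots,X_m)=\sum_{S\subseteq\{1,\ldots,m\}}\widehat Q(S)X_S,
\qquad X_{\{i_1<\cdots<i_k\}}=X_{i_1}\cdots X_{i_k}.
\end{equation}
The variables are $n\times n$ matrices, and the coefficients are $\ell\times n$ matrices for some $\ell\geq1$. The noise operator multiplies $\widehat Q(S)$ by $\rho^{|S|}$, so that $T_\rho Q(X_1,\ldots,X_m)=Q(\rho X_1,\ldots,\rho X_m)$.

Let $G_1,\ldots,G_m$ be independent copies of a random matrix $G$ with $\E G=0$ and $\E GG^*=I$. Write $Q\{G_i\}=Q(G_1,\ldots,G_m)$ and $|A|=(AA^*)^{1/2}$. The moment majorization principle of \cite{Hei16} rests on the inequality
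\begin{equation}\label{eq:heilman}
\E\Tr|Q\{G_i\}|^{2K}\leq\Theta^d\big(\E\Tr|Q\{G_i\}|^2\big)^K
\end{equation}
for polynomials of degree $d$. In \cite[Theorem 3.1]{Hei16} it is proven with $\Theta=(2K-1)^Kc_K$ for a class of Gaussian ensembles, and with $\Theta=(2K-1)^{2K}c_K$ in general. Here $c_K\geq1$ bounds the operator norm of $\E(GG^*)^K$. We ask how far \eqref{eq:heilman} can be improved.

For Gaussian inputs, one can forget the matrix structure and regard $Q\{G_i\}$ as a vector of Gaussian polynomials. Nelson's theorem \cite{Nel73} then gives $\Theta=(2K-1)^K$, and for circular complex Gaussians Janson's theorem \cite{Jan83} gives $\Theta=K^K$. Nothing better would be true for Ginibre inputs if coefficients were allowed on both sides of each variable, since one could then isolate a single entry of each $G_i$. For the polynomials \eqref{eq:Q}, however, the best constant depends on $n$ and tends to $1$ as $n\to\infty$.

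Let $\F$ be $\R$ or $\C$. A \emph{Ginibre matrix} over $\F$ has independent entries, each a standard Gaussian in $\F$ divided by $\sqrt n$. A norm on $\ell\times n$ matrices is \emph{right invariant} if $\|AU\|=\|A\|$ for all unitary $U$ (orthogonal $U$, if $\F=\R$). The operator norm and all Schatten norms are examples. Given the norm and the inputs, we write
$$\|Q\|_{L_p}=\big(\E\|Q\{G_i\}\|^p\big)^{1/p},\qquad p\in\R,$$
with the geometric mean at $p=0$.

\begin{theorem}[\textbf{Sharp Hypercontractivity for Ginibre Inputs}]\label{thm:ginibre}
Let the inputs be $n\times n$ Ginibre matrices over $\F$, and let $N=n\dim_\R\F$. Fix a right invariant norm on $\ell\times n$ matrices over $\F$. Let $2-N<p\leq q<\infty$ with $q\geq1$, and let $0\leq\rho\leq1$. The inequality
\begin{equation}\label{eq:hyper}
\|T_\rho Q\|_{L_q}\leq\|Q\|_{L_p}
\end{equation}
holds for all $m$ and all ordered polynomials $Q$ over $\F$ if and only if
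\begin{equation}\label{eq:rho}
\rho^2\leq\frac{p+N-2}{q+N-2}.
\end{equation}
If \eqref{eq:rho} fails, then $\|T_\rho Q\|_{L_q}/\|Q\|_{L_p}$ is unbounded over $m$ and $Q$.
\end{theorem}

\begin{remark}
Condition \eqref{eq:rho} is Nelson's condition when $N=1$ and Janson's when $N=2$. When $N>2$, the exponent $p$ may be negative, so that a negative moment of $Q$ is controlled by a positive moment of $T_\rho Q$. For $p<2-N$ and $q\geq1$, inequality \eqref{eq:hyper} fails for every $\rho$.
\end{remark}

To treat other ensembles, define $N(G)\geq1$ by
\begin{equation}\label{eq:N}
\frac1{N(G)}=\max\big\{\E(\Re u^*Gv)^2\colon u,v\in\C^n\text{ are unit vectors}\big\}.
\end{equation}

\begin{theorem}[\textbf{Sharp Hypercontractivity for Gaussian and Haar Inputs}]\label{thm:hs}
Let $G$ be a Haar unitary matrix, or any centered Gaussian random element of $M_n(\C)$ with $\E GG^*=I$. Let $N=N(G)$, and use the Hilbert--Schmidt norm. Let $2-N<p\leq2\leq q<\infty$ and $0\leq\rho\leq1$. Then \eqref{eq:hyper} holds for all $m$ and all ordered polynomials $Q$ if and only if \eqref{eq:rho} holds. In the Haar case, if \eqref{eq:rho} fails, then $\|T_\rho Q\|_{L_q}/\|Q\|_{L_p}$ is unbounded.
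\end{theorem}

\begin{example}
Complex Ginibre and Haar unitary matrices have $N(G)=2n$. A GUE matrix with $\E G^2=I$ has $N(G)=n$. The ensemble of \cite[Example 1.5]{Hei16} is $G=\sum_jg_jV_j$, where the $g_j$ are independent standard complex Gaussians and $\sum_jV_jV_j^*=I$. It has
$$N(G)=2\Big(\max_{|u|=|v|=1}\sum_j|u^*V_jv|^2\Big)^{-1}\geq2.$$
\end{example}

Two natural extensions of Theorem \ref{thm:ginibre} are false. If monomials may appear in any order, then \eqref{eq:hyper} fails for complex Ginibre inputs at every $p<0$. If Ginibre matrices are replaced by GUE matrices, then in the trace norm Nelson's condition cannot be relaxed for any $n$. Both examples are in Section \ref{sec:lower}.

Here is an outline of the proof of Theorem \ref{thm:ginibre}. The main step is to show that, when $N>2$, the function
$$g\longmapsto\|A+Bg\|^{2-N}$$
is superharmonic on $n\times n$ matrices for \emph{every} right invariant norm. Borell's reverse hypercontractive inequality, applied to this function, gives the theorem in one variable.

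The usual tensorization is then unavailable. If we freeze the later variables, they become right coefficients of the earlier ones, and the polynomial leaves the class \eqref{eq:Q}. We instead integrate out the later variables. The result is a new norm on the list of their coefficients. We know little about this norm, but it is right invariant, because the Ginibre law is invariant under conjugation. The one-variable inequality therefore applies to it. So general norms enter the proof even if the original norm is Euclidean.

\subsection{Applications}

Our first application answers the question about \eqref{eq:heilman}.

\begin{cor}[\textbf{The Best Base in the $(2K,2)$ Inequality}]\label{cor:base}
Let $K>1$ be real. For the ensembles of Theorem \ref{thm:hs}, inequality \eqref{eq:heilman} holds with $\Theta=(1+(2K-2)/N(G))^K$. For complex Ginibre and Haar unitary inputs this is
$$\Theta=\Big(1+\frac{K-1}{n}\Big)^K.$$
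In these two cases no smaller $\Theta$ works for all $d$ and $m$, even if an extra factor depending on $n$ and $K$ is allowed.
\end{cor}

The anti-concentration argument in \cite[Section 5]{Hei16} uses the Carbery--Wright inequality \cite{CW01}. For a vector-valued Gaussian polynomial of degree $d$ and $L_2$ norm one, that inequality bounds the probability of the ball of radius $\epsilon$ by $Cd\epsilon^{1/d}$. The exponent $1/d$ is optimal for scalar inputs. For ordered polynomials in matrices, the exponent need not decay with $d$.

\begin{cor}[\textbf{Small Ball and Tail Estimates}]\label{cor:small}
Let $n\geq2$. Use complex Ginibre inputs with any right invariant norm, or Haar unitary inputs with the Hilbert--Schmidt norm. Let $Q\neq0$ be an ordered polynomial of degree at most $d$, where $d\geq1$, and put $Y=\|Q\{G_i\}\|/\|Q\|_{L_2}$. For all $\epsilon,t>0$ and $0<s<2n-2$,
\begin{equation}\label{eq:small}
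\P(Y\leq\epsilon)\leq\Big(\frac{2n}{2n-2-s}\Big)^{ds/2}\epsilon^s,
\qquad
\P(Y\geq e^t)\leq e^{-nt^2/d}.
\end{equation}
In particular, $\P(Y\leq\epsilon)\leq(2^d\epsilon)^{n-1}$.
\end{cor}

These estimates do not depend on $m$ or $\ell$, and they need no assumption on influences. In the Ginibre case they apply to the operator norm, and no exponent $s>2n$ is possible even for $d=1$.

The closest earlier result that we know concerns one variable. Let $\theta$ be uniform on the unit sphere of $\R^N$. Ivanisvili, Lindenberger, M\"uller and Schmuckenschl\"ager \cite{ILMS22} studied hypercontractivity for the Euclidean length $|a+b\theta|$, and obtained the threshold \eqref{eq:rho} for $6\leq p\leq q$ and for $0<p\leq q=2$. The cases $N=1$ and $N=2$ go back to Bonami \cite{Bon70} and Weissler \cite{Wei80}. For Haar inputs we need other exponents, and Lemma \ref{lem:sphere} derives the whole range $2-N<p\leq q$ from an inequality of Beckner.

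Sharp Khintchine inequalities for sums of spherical vectors appear in \cite{KK01,BC02}. Small ball estimates for norms of centered Gaussian vectors, which cover homogeneous polynomials of degree one, appear in \cite{LO05,Mou26}. For a single monomial applied to a vector, the role of the ratio $d/n$ is familiar from products of random matrices \cite{HN20}. Other noncommutative inequalities of hypercontractive type concern scalar inputs with Schatten norms \cite{BRW08}, or tracial $L_p$ spaces of free and $q$-deformed variables \cite{KS07,JPPPR15,RX16,KM24}. Their constants do not involve the size of a matrix input.

Two ideas in our proof are classical. The use of subharmonicity to strengthen hypercontractivity comes from the holomorphic theory; see \cite{Jan83,GKL10}. Inequalities that make a power of a length subharmonic, often called refined Kato inequalities, go back to Stein and Weiss \cite{SW60}. Our contribution is such an inequality for all right invariant norms, together with its use in tensorization.

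\begin{remark}
We do not know whether Theorem \ref{thm:ginibre} holds for $q<1$, or for Haar inputs with a general right invariant norm. For Ginibre inputs and fixed $d\geq2$, we only locate the best small ball exponent between $2n-2$ and $2n$.
\end{remark}

\section{Definitions, background and notation}

\subsection{Matrices}

We write $M_{\ell,n}(\F)$ for the $\ell\times n$ matrices and $M_n(\F)=M_{n,n}(\F)$. These are real Euclidean spaces with inner product $\Re\Tr A^*B$ and norm $\hs{\cdot}$. Gradients and Laplacians refer to this real structure. The length of a vector $y$ is $|y|$. When $\F=\R$, ``unitary'' means orthogonal.

The trace norm $\tn X$ of a square matrix is the sum of its singular values. It satisfies
$$\tn X=\max_{U\text{ unitary}}\Re\Tr XU,\qquad \tn{A^*B}\leq\hs A\hs B.$$
The singular value decomposition shows that $\Re\Tr X=\tn X$ only if $X$ is positive semidefinite. With \eqref{eq:N} and the triangle inequality in $L_2$, it also gives
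\begin{equation}\label{eq:trace}
\E(\Re\Tr XG)^2\leq\tn X^2/N(G),\qquad X\in M_n(\C).
\end{equation}

\subsection{Random variables and means}

For a random variable $Y\geq0$, let $\M_p[Y]=(\E Y^p)^{1/p}$ if $p\neq0$, and let $\M_0[Y]=\exp\E\log Y$. This quantity is nondecreasing in $p$ and in $Y$. By Fubini's theorem, the $p$-th mean over several independent variables can be taken one variable at a time. We write $\M_p^{\leq k}$ and $\M_p^{>k}$ for the means over $G_1,\ldots,G_k$ and over $G_{k+1},\ldots,G_m$.

A centered Gaussian element of $M_n(\C)$ is a matrix $G(x)=\sum_{j=1}^rx_jV_j$, where $x$ is a standard Gaussian vector in $\R^r$ and $V_j\in M_n(\C)$.

\subsection{Plancherel identity}

Suppose the $G_i$ are independent, with $\E G_i=0$ and $\E G_iG_i^*=I$. Integrating the variables in decreasing order shows that $\E G_SG_{S'}^*$ is $I$ if $S=S'$, and is $0$ otherwise. Hence, as in \cite{Hei16},
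\begin{equation}\label{eq:plancherel}
\E\Big\|\sum_SZ_SG_S\Big\|_{\mathrm{HS}}^2=\sum_S\hs{Z_S}^2.
\end{equation}

\subsection{Classical inequalities}

Let $x,y$ be independent standard Gaussian vectors in $\R^r$, and let $U_\rho f(x)=\E_yf(\rho x+\sqrt{1-\rho^2}\,y)$. Suppose that $f>0$ is continuous, and that $f$ and $1/f$ grow at most polynomially. The theorems of Nelson \cite{Nel73} and Borell \cite{Bor82} state that, if $\rho^2\leq(a-1)/(b-1)$, then
\begin{align}
\M_b[U_\rho f(x)]&\leq\M_a[f(x)]\qquad\text{when }1<a\leq b<\infty,\label{eq:nelson}\\
\M_b[U_\rho f(x)]&\geq\M_a[f(x)]\qquad\text{when }-\infty<b\leq a<1.\label{eq:borell}
\end{align}

Let $\E_{\mathbb S}$ and $\E_{\mathbb B}$ denote uniform averages over the unit sphere and unit ball of $\R^N$, where $N\geq2$. Put $\Ent(f)=\E_{\mathbb S}f\log f-\E_{\mathbb S}f\log\E_{\mathbb S}f$. Beckner's logarithmic Sobolev inequality for the Poisson semigroup \cite{Bec92} states that
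$$\Ent(f^2)\leq2\sum_{k\geq1}k\,\E_{\mathbb S}Y_k^2,$$
where $f=\sum_kY_k$ is the expansion in spherical harmonics. The sum equals $N^{-1}\E_{\mathbb B}|\nabla u|^2$, where $u$ is the harmonic extension of $f$. Since $u$ has the least energy among all extensions, every smooth real function $f$ on the closed ball satisfies
\begin{equation}\label{eq:beckner}
\Ent(f^2)\leq\frac2N\,\E_{\mathbb B}|\nabla f|^2.
\end{equation}

\section{Hypercontractivity}\label{sec:upper}

\subsection{A differential inequality for invariant norms}

The function $h(x)=|x|^2$ on $\R^N$ satisfies $2h\Delta h=N|\nabla h|^2$. We use a one-sided form of this identity that makes sense for nonsmooth functions.

\begin{definition}
Let $N\geq1$ be real. A continuous function $\phi\colon\R^r\to[0,\infty)$ is \emph{$N$-admissible} if, whenever $\phi(x_0)>0$, there is a smooth function $h\leq\phi^2$ such that
$$h(x_0)=\phi(x_0)^2,\qquad 2h(x_0)\Delta h(x_0)\geq N|\nabla h(x_0)|^2.$$
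\end{definition}

This property is preserved by decreasing $N$ and by dilating the variable. It is also preserved by replacing $\phi$ with $\max(\phi,\delta)$ for $\delta>0$, since we can use $h=\delta^2$ at points where $\phi\leq\delta$.

\begin{lemma}[\textbf{Invariant Norms are Admissible}]\label{lem:key}
Let $\|\cdot\|$ be a right invariant seminorm on $M_{L,n}(\F)$, and let $A,B\in M_{L,n}(\F)$. Then $\phi(g)=\|A+Bg\|$ is $N$-admissible on $M_n(\F)$, with $N=n\dim_\R\F$.
\end{lemma}

\begin{proof}
Fix $g_0$ with $\phi(g_0)>0$, and put $Y=A+Bg_0$. By the Hahn--Banach theorem, there is $J\in M_{L,n}(\F)$ such that $\Re\Tr J^*Z\leq\|Z\|$ for all $Z$, with equality at $Z=Y$. Replacing $Z$ by $ZU$ and maximizing over unitary $U$, we get
\begin{equation}\label{eq:support}
\tn{J^*Z}\leq\|Z\|,\qquad Z\in M_{L,n}(\F).
\end{equation}
Thus $D=J^*Y$ satisfies $\tn D\leq\|Y\|=\Re\Tr D$. It follows that $D$ is positive semidefinite and $\Tr D=\phi(g_0)$.

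For $X\in M_n(\F)$, define
$$\kappa(X)=\hs X^2+\Re\big((\Tr X)^2-\Tr X^2\big).$$
We have
\begin{equation}\label{eq:wedge}
(\Tr X)^2-\Tr X^2=2\sum_{a<b}(X_{aa}X_{bb}-X_{ab}X_{ba})=2\Tr(\wedge^2X).
\end{equation}
If $X$ has singular values $s_1,\ldots,s_n$, then its exterior square has singular values $s_as_b$, $a<b$. Therefore
$$\kappa(X)\leq\sum_as_a^2+2\sum_{a<b}s_as_b=\tn X^2.$$
Set $h(g)=\kappa(J^*A+J^*Bg)$. By \eqref{eq:support}, $h\leq\phi^2$. Since $D$ is Hermitian, $h(g_0)=(\Tr D)^2=\phi(g_0)^2$.

Let $R=J^*B$. Each column of $X=J^*A+Rg$ depends only on the corresponding column of $g$. Each product in the sum in \eqref{eq:wedge} involves two different columns of $X$. So \eqref{eq:wedge} is affine in each real coordinate of $g$, and is harmonic. Summing over the matrix units $W$, and over their multiples by $\sqrt{-1}$ when $\F=\C$, we find
$$\Delta h=2\sum_W\hs{RW}^2=2N\hs R^2.$$
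The derivative of $h$ at $g_0$ in a direction $W$ is
$$2\Re\big(\Tr DRW+\Tr D\,\Tr RW-\Tr DRW\big)=2(\Tr D)\Re\Tr RW.$$
Hence $|\nabla h(g_0)|^2=4h(g_0)\hs R^2$, and $2h\Delta h=N|\nabla h|^2$ at $g_0$.
\end{proof}

For the Hilbert--Schmidt norm, the Gaussian input need not have any symmetry.

\begin{lemma}\label{lem:hsadm}
Let $G(x)=\sum_{j=1}^rx_jV_j$ with $\sum_jV_jV_j^*=I$, and let $A,B\in M_{L,n}(\C)$. Then $\phi(x)=\hs{A+BG(x)}$ is $N(G)$-admissible on $\R^r$.
\end{lemma}

\begin{proof}
Take $h=\phi^2$. Then $\Delta h=2\sum_j\hs{BV_j}^2=2\hs B^2$. With $Y=A+BG(x)$, inequality \eqref{eq:trace} gives
$$N(G)|\nabla h|^2=4N(G)\sum_j(\Re\Tr Y^*BV_j)^2\leq4\tn{Y^*B}^2\leq4h\hs B^2=2h\Delta h.\qedhere$$
\end{proof}

\subsection{One variable}

\begin{lemma}[\textbf{Gaussian Input}]\label{lem:gauss}
Let $\phi$ be $N$-admissible on $\R^r$, with at most linear growth. Let $2-N<p\leq q<\infty$, and let $\rho\geq0$ satisfy \eqref{eq:rho}. For a standard Gaussian vector $x$,
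$$\M_q[\phi(\rho x)]\leq\M_p[\phi(x)].$$
\end{lemma}

\begin{proof}
It suffices to treat $\max(\phi,\delta)$ and let $\delta\downarrow0$, using monotone convergence. So assume that $\phi\geq\delta>0$.

We use the barrier form of the maximum principle \cite{Cal58}. Suppose $u$ is continuous, and near each point $x_0$ there is a smooth $v\geq u$ with $v(x_0)=u(x_0)$ and $\Delta v(x_0)\leq0$. Then $u$ is superharmonic. Indeed, let $w$ be harmonic in a ball and let $\eta>0$. An interior minimum of $u-w-\eta|x|^2$ would be a local minimum of $v-w-\eta|x|^2$, whose Laplacian there is negative. So there is no interior minimum, and letting $\eta\to0$ shows that $u\geq w$ on the boundary implies $u\geq w$ in the ball.

Suppose first that $N\neq2$. Put $f=\phi^{2-N}$, $a=p/(2-N)$ and $b=q/(2-N)$, so that
$$\frac{a-1}{b-1}=\frac{p+N-2}{q+N-2}.$$
Let $h$ be the function given by admissibility at $x_0$, and let $\gamma=1-N/2$. Near $x_0$ we have $h>0$ and
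\begin{equation}\label{eq:power}
\Delta h^\gamma=\gamma h^{\gamma-2}\Big(h\Delta h-\frac N2|\nabla h|^2\Big).
\end{equation}

If $N>2$, then $h^\gamma$ touches $f$ from above at $x_0$, and \eqref{eq:power} is nonpositive there. So $f$ is superharmonic. The Gaussian measure is radial, and the mean value inequality gives $U_\rho f(x)\leq f(\rho x)$. Since $b\leq a<1$, inequality \eqref{eq:borell} yields
$$\M_q[\phi(\rho x)]^{2-N}=\M_b[f(\rho x)]\geq\M_b[U_\rho f(x)]\geq\M_a[f(x)]=\M_p[\phi(x)]^{2-N}.$$
Raising both sides to the negative power $1/(2-N)$ proves the claim.

If $N<2$, then $h^\gamma$ touches $f$ from below, and \eqref{eq:power} is nonnegative at $x_0$. So $f$ is subharmonic, and $f(\rho x)\leq U_\rho f(x)$. Now $1<a\leq b$, and \eqref{eq:nelson} proves the claim.

If $N=2$, apply the preceding case with $N'<2$ close to $2$, and with $(\rho')^2$ the smaller of $\rho^2$ and $(p+N'-2)/(q+N'-2)$. Then let $N'\uparrow2$.
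\end{proof}

For Haar inputs we start on the sphere, and use Gross's differentiation argument \cite{Gro75}.

\begin{lemma}[\textbf{Spherical Input}]\label{lem:sphere}
Let $N\geq2$ be an integer, and let $\theta$ be uniform on the unit sphere of $\R^N$. Let $2-N<p\leq q<\infty$, and let $\rho\geq0$ satisfy \eqref{eq:rho}. For all $a\in\R^N$ and $b\geq0$,
$$\M_q[\,|a+\rho b\theta|\,]\leq\M_p[\,|a+b\theta|\,].$$
\end{lemma}

\begin{proof}
Fix $\delta>0$. For $s\geq p$, define
$$r(s)=\Big(\frac{p+N-2}{s+N-2}\Big)^{1/2},\qquad
\psi_s(x)=\big(|a+r(s)bx|^2+\delta\big)^{1/2},\qquad
\Lambda(s)=\log\M_s[\psi_s(\theta)].$$
Write $\psi=\psi_s$. Since $r'/r=-1/(2(s+N-2))$, differentiation at $s\neq0$ gives
\begin{equation}\label{eq:gross}
\Lambda'(s)\,\E_{\mathbb S}\psi^s=\frac{\Ent(\psi^s)}{s^2}-\frac{\E_{\mathbb S}[\psi^{s-1}\,x\cdot\nabla\psi]}{2(s+N-2)}.
\end{equation}
We have $|\nabla\psi|\leq rb$, and so $\psi\Delta\psi=Nr^2b^2-|\nabla\psi|^2\geq(N-1)|\nabla\psi|^2$. By the divergence theorem,
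$$\E_{\mathbb S}[\psi^{s-1}\,x\cdot\nabla\psi]=\frac1N\E_{\mathbb B}\operatorname{div}(\psi^{s-1}\nabla\psi)\geq\frac{s+N-2}{N}\,\E_{\mathbb B}[\psi^{s-2}|\nabla\psi|^2].$$
On the other hand, \eqref{eq:beckner} with $f=\psi^{s/2}$ gives
$$\frac{\Ent(\psi^s)}{s^2}\leq\frac1{2N}\,\E_{\mathbb B}[\psi^{s-2}|\nabla\psi|^2].$$
Thus \eqref{eq:gross} is nonpositive. As $\Lambda$ is continuous, it is nonincreasing on $[p,\infty)$.

If $\rho>0$, choose $s\geq q$ with $r(s)=\rho$. Then $\M_q[\psi_s(\theta)]\leq\M_s[\psi_s(\theta)]\leq\M_p[\psi_p(\theta)]$. The case $\rho=0$ follows by continuity with $\delta$ fixed. Finally, let $\delta\downarrow0$.
\end{proof}

\begin{lemma}[\textbf{Haar Input}]\label{lem:haar}
Let $H$ be an $n\times n$ Haar unitary matrix and let $N=2n$. Let $2-N<p\leq2\leq q<\infty$, and let $\rho\geq0$ satisfy \eqref{eq:rho}. For all $A,B\in M_{L,n}(\C)$,
$$\M_q[\hs{A+\rho BH}]\leq\M_p[\hs{A+BH}].$$
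\end{lemma}

\begin{proof}
We may assume that $\alpha=\hs A$ and $\beta=\hs B$ are positive. Take a singular value decomposition $A^*B=\sum_js_jv_ju_j^*$. Then $\sum_js_j\leq\alpha\beta$, and
$$\hs{A+BH}^2=\alpha^2+\beta^2+2\sum_js_j\Re u_j^*Hv_j.$$
Each $\Re u_j^*Hv_j$ has the law of the first coordinate $\theta_1$ of $\theta$. Let $\chi$ be convex on $[0,\infty)$, possibly infinite at $0$. Apply Jensen's inequality with weights $s_j/(\alpha\beta)$, placing the remaining weight at $\alpha^2+\beta^2$. Since $\E\theta_1=0$, a second application to that remaining term gives
$$\E\chi\big(\hs{A+BH}^2\big)\leq\E\chi(\alpha^2+\beta^2+2\alpha\beta\theta_1)=\E\chi\big(|\alpha e_1+\beta\theta|^2\big).$$
Use this with $\chi(t)=t^{q/2}$ and with $\rho B$ in place of $B$. Then use it with $\chi(t)=-t^{p/2}/p$, or with $\chi(t)=-\log t$ if $p=0$. Together with Lemma \ref{lem:sphere}, we obtain
$$\M_q[\hs{A+\rho BH}]\leq\M_q[\,|\alpha e_1+\rho\beta\theta|\,]\leq\M_p[\,|\alpha e_1+\beta\theta|\,]\leq\M_p[\hs{A+BH}].\qedhere$$
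\end{proof}

\subsection{Many variables}

\begin{proof}[Proof of Theorem \ref{thm:ginibre}: sufficiency]
Assume \eqref{eq:rho}. For $0\leq k\leq m$, let
$$\Phi_k=\M_p^{\leq k}\Big[\M_q^{>k}\big[\|Q(G_1,\ldots,G_k,\rho G_{k+1},\ldots,\rho G_m)\|\big]\Big].$$
Then $\Phi_0=\|T_\rho Q\|_{L_q}$ and $\Phi_m=\|Q\|_{L_p}$. We show that $\Phi_{k-1}\leq\Phi_k$.

Fix $G_1,\ldots,G_{k-1}$. Because $Q$ is ordered, there are $\ell\times n$ matrices $A_S,B_S$ such that, for all $g$,
$$Q(G_1,\ldots,G_{k-1},g,\rho G_{k+1},\ldots,\rho G_m)=\sum_{S\subseteq\{k+1,\ldots,m\}}(A_S+B_Sg)G_S.$$
Stack any family $(Z_S)$ vertically into a matrix $Z$ with $2^{m-k}\ell$ rows and $n$ columns, and define
$$\|Z\|_{(k)}=\M_q^{>k}\Big[\Big\|\sum_SZ_SG_S\Big\|\Big].$$
This is a seminorm, since $q\geq1$. If $U$ is unitary and $G_i'=UG_iU^*$, then
$$\sum_SZ_SUG_S=\Big(\sum_SZ_SG_S'\Big)U.$$
The family $(G_i')$ has the same law as $(G_i)$, and the original norm is right invariant. Hence $\|ZU\|_{(k)}=\|Z\|_{(k)}$.

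The real coordinates of $G_k$ form a multiple of a standard Gaussian vector. So Lemmas \ref{lem:key} and \ref{lem:gauss}, applied to the stacked matrices $A$ and $B$, give
$$\M_q\big[\|A+\rho BG_k\|_{(k)}\big]\leq\M_p\big[\|A+BG_k\|_{(k)}\big],$$
where both means are over $G_k$. Taking the $p$-th mean over $G_1,\ldots,G_{k-1}$ gives $\Phi_{k-1}\leq\Phi_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hs}: sufficiency]
Assume \eqref{eq:rho}. By Lemmas \ref{lem:hsadm} and \ref{lem:gauss} in the Gaussian case, and Lemma \ref{lem:haar} in the Haar case,
\begin{equation}\label{eq:one}
\M_q[\hs{A+\rho BG}]\leq\M_p[\hs{A+BG}]
\end{equation}
for matrices $A,B$ with any number of rows.

If $q=2$, repeat the preceding proof. By \eqref{eq:plancherel}, the norm $\|\cdot\|_{(k)}$ is now the Hilbert--Schmidt norm of the stacked matrix. So \eqref{eq:one} gives $\Phi_{k-1}\leq\Phi_k$.

If $p=2$, consider instead
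$$\Psi_k=\M_q^{\leq k}\Big[\M_2^{>k}\big[\hs{Q(\rho G_1,\ldots,\rho G_k,G_{k+1},\ldots,G_m)}\big]\Big].$$
Fix $G_1,\ldots,G_{k-1}$ and stack the coefficients as before. By \eqref{eq:plancherel}, the means over the remaining variables in $\Psi_k$ and $\Psi_{k-1}$ are the left and right sides of \eqref{eq:one}. Hence $\Psi_k\leq\Psi_{k-1}$, and $\|T_\rho Q\|_{L_q}=\Psi_m\leq\Psi_0=\|Q\|_{L_2}$.

In general, write $\rho=\rho_1\rho_2$ with $\rho_1^2=N/(q+N-2)$ and $\rho_2^2\leq(p+N-2)/N$. The two cases give $\|T_\rho Q\|_{L_q}\leq\|T_{\rho_2}Q\|_{L_2}\leq\|Q\|_{L_p}$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

The examples in this section are built from small perturbations of a constant.

\begin{lemma}\label{lem:taylor}
Let $a$ be a unit vector in a real Euclidean space, and let $\xi$ be a centered random vector with all moments finite. For fixed $s\in\R$, as $\epsilon\downarrow0$,
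$$\log\M_s[\,|a+\epsilon\xi|\,]\leq\frac{\epsilon^2}{2}\Big(\E|\xi|^2+(s-2)\E\langle a,\xi\rangle^2\Big)+o(\epsilon^2),$$
with equality when $s>0$.
\end{lemma}

\begin{proof}
On the event $\epsilon|\xi|\leq1/2$, Taylor's formula gives
$$\frac{|a+\epsilon\xi|^s-1}{s}=\epsilon\langle a,\xi\rangle+\frac{\epsilon^2}2\big(|\xi|^2+(s-2)\langle a,\xi\rangle^2\big)+O_s(\epsilon^3|\xi|^3).$$
For $s=0$, the left side is read as $\log|a+\epsilon\xi|$. On the complementary event, any fixed power of $1+|\xi|$ has integral $O(\epsilon^3)$. This proves the equality for $s>0$. For $s\leq0$, the left side is at most $\epsilon|\xi|$ everywhere, by concavity of $t\mapsto(t^s-1)/s$. This proves the inequality.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:ginibre} and \ref{thm:hs}: necessity]
Choose unit vectors $u,v$ with $\E(\Re u^*Gv)^2=1/N$. For Ginibre and Haar inputs take $u=v=e_1$. By right invariance, we can scale a nonzero column vector $w$ so that $\|wy\|=|y|$ for every row vector $y$. Let
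$$Q(X_1)=w(v^*+\epsilon u^*X_1).$$
Apply Lemma \ref{lem:taylor} with $a=v^*$ and $\xi=u^*G$. Since $\E|\xi|^2=1$,
\begin{align*}
\log\|T_\rho Q\|_{L_q}&=\epsilon^2\rho^2\,\frac{q+N-2}{2N}+o(\epsilon^2),\\
\log\|Q\|_{L_p}&\leq\epsilon^2\,\frac{p+N-2}{2N}+o(\epsilon^2).
\end{align*}
If \eqref{eq:rho} fails, then $\lambda=\|T_\rho Q\|_{L_q}/\|Q\|_{L_p}$ exceeds $1$ for some $\epsilon>0$. The same expansions show that no $\rho$ works when $p<2-N$.

For Ginibre or Haar inputs, fix such an $\epsilon$ and consider the ordered polynomial
\begin{equation}\label{eq:product}
Q_m=we_1^*(I+\epsilon X_1)(I+\epsilon X_2)\cdots(I+\epsilon X_m).
\end{equation}
By conjugation invariance, the law of $|y(I+\epsilon G)|$ is the same for all unit row vectors $y$. So $\|Q_m\{G_i\}\|$ is distributed as a product of $m$ independent copies of $\|Q(G)\|$. The same is true with $\rho\epsilon$ in place of $\epsilon$. Therefore $\|T_\rho Q_m\|_{L_q}/\|Q_m\|_{L_p}=\lambda^m\to\infty$.
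\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:base}]
Use the Hilbert--Schmidt norm, and put $\vartheta^2=1+(2K-2)/N(G)$. We have $\Tr|A|^{2K}\leq\hs A^{2K}$, with equality if $A$ has rank at most one. By Theorem \ref{thm:hs} and \eqref{eq:plancherel},
$$\|Q\|_{L_{2K}}=\|T_{1/\vartheta}T_\vartheta Q\|_{L_{2K}}\leq\|T_\vartheta Q\|_{L_2}\leq\vartheta^d\|Q\|_{L_2}.$$
This is \eqref{eq:heilman} with $\Theta=\vartheta^{2K}$.

Now take complex Ginibre or Haar inputs, and suppose a smaller base works up to a constant factor. Then there are $C$ and $1\leq\vartheta_1<\vartheta$ such that $\|Q\|_{L_{2K}}\leq C\vartheta_1^d\|Q\|_{L_2}$ for all $Q$ of degree $d$ whose coefficients vanish outside the first row. Choose $1/\vartheta<\rho<1/\vartheta_1$. For any polynomial $Q$ supported in the first row, with homogeneous parts $P_dQ$, we get
$$\|T_\rho Q\|_{L_{2K}}\leq C\sum_{d\geq0}(\rho\vartheta_1)^d\|P_dQ\|_{L_2}\leq\frac{C}{1-\rho\vartheta_1}\|Q\|_{L_2}.$$
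This contradicts the example \eqref{eq:product} with $w=e_1$.
\end{proof}

\begin{remark}
For Gaussian $G$, the upper bound in Corollary \ref{cor:base} also holds for the inputs $(G_i\otimes I)H_i$ of \cite[Corollary 3.3]{Hei16}, where the $H_i$ are independent Haar unitary matrices. To see this, condition on the $H_i$. The inputs become independent Gaussian matrices whose parameters \eqref{eq:N} are at least $N(G)$, by \eqref{eq:trace} and contractivity of the partial trace in trace norm. The proof of sufficiency does not require identically distributed inputs, and \eqref{eq:plancherel} does not depend on the $H_i$.
\end{remark}

We now give the two examples announced in the introduction.

\begin{example}[\textbf{Unordered Monomials}]
For every $n$ there is a homogeneous multilinear noncommutative polynomial $c$ of positive degree whose values on $M_n(\C)$ are scalar matrices, not all zero. One obtains it by linearizing Formanek's central polynomial \cite{For72}. For complex Ginibre inputs, $c\{G_i\}=\zeta I$, where $\zeta$ is a nonzero, rotation invariant complex random variable. Let $Q=I+\epsilon c$, and use the operator norm. By Lemma \ref{lem:taylor},
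$$\log\|Q\|_{L_p}\leq\tfrac14p\,\epsilon^2\,\E|\zeta|^2+o(\epsilon^2).$$
This is negative when $p<0$ and $\epsilon$ is small. But $\|T_\rho Q\|_{L_q}\geq1$ for $q\geq1$, by Jensen's inequality. So \eqref{eq:hyper} fails for all $p<0$ and all $\rho$.
\end{example}

\begin{example}[\textbf{Hermitian Inputs}]
Let $G$ be a GUE matrix with $\E G^2=I$. Let $Q=I+\epsilon X_1$, and use the trace norm. Whenever $I+\epsilon G$ is positive semidefinite, $\tn{Q(G)}=n+\epsilon\Tr G$, and $\Tr G$ is a standard real Gaussian. The proof of Lemma \ref{lem:taylor} gives
$$\log(\|Q\|_{L_s}/n)\leq\frac{(s-1)\epsilon^2}{2n^2}+o(\epsilon^2),$$
with equality for $s>0$. Hence \eqref{eq:hyper} with $q\geq1$ forces $\rho^2(q-1)\leq p-1$, although $N(G)=n$. So Theorem \ref{thm:hs} does not extend to all right invariant norms.
\end{example}

\section{Small Ball and Tail Estimates}

To remove the noise operator from our inequalities, we use the classical Bernstein growth estimate for polynomials.

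\begin{lemma}\label{lem:bernstein}
For the inputs and norms of Corollary \ref{cor:small}, let $Q$ have degree at most $d$. If $q\geq1$ and $0<\rho\leq1$, then $\|Q\|_{L_q}\leq\rho^{-d}\|T_\rho Q\|_{L_q}$.
\end{lemma}

\begin{proof}
The map $z\mapsto z^dT_{1/z}Q=\sum_{j=0}^dz^{d-j}P_jQ$ is a polynomial with values in a complex normed space. Its norm depends only on $|z|$, since $e^{it}G$ has the same law as $G$. By the maximum principle, its norm at $z=1$ is at most its norm at $z=1/\rho$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:small}]
Combine Lemma \ref{lem:bernstein} with Theorem \ref{thm:ginibre} or Theorem \ref{thm:hs}, taking equality in \eqref{eq:rho}. For $2-2n<p\leq2\leq q<\infty$, we obtain
\begin{equation}\label{eq:compare}
\|Q\|_{L_q}\leq\Big(\frac{q+2n-2}{p+2n-2}\Big)^{d/2}\|Q\|_{L_p}.
\end{equation}
With $p=-s$ and $q=2$, this reads
$$\E Y^{-s}\leq\Big(\frac{2n}{2n-2-s}\Big)^{ds/2}.$$
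Markov's inequality gives the first estimate in \eqref{eq:small}. The choice $s=n-1$ gives the bound $(2^d\epsilon)^{n-1}$, since $2n/(n-1)\leq4$.

For the second estimate, take $p=2$ and $q=2+2nt/d$ in \eqref{eq:compare}. Then
$$\P(Y\geq e^t)\leq e^{-qt}(1+t/d)^{dq/2}\leq e^{-qt/2}\leq e^{-nt^2/d}.\qedhere$$
\end{proof}

\begin{remark}
For complex Ginibre inputs and $Q=we_1^*X_1\cdots X_d$, the variable $Y$ is distributed as a product of $d$ independent copies of $|e_1^*G|$. When $d=1$, the probability $\P(Y\leq\epsilon)$ has order $\epsilon^{2n}$ as $\epsilon\to0$. So no exponent above $2n$ is possible. Also $\E\log|e_1^*G|<0$, so for fixed $n$ the variable $Y$ is exponentially small in $d$ with probability tending to one. Thus, for fixed $n$ and $s$, the coefficient of $\epsilon^s$ in \eqref{eq:small} must grow exponentially in $d$.
\end{remark}

\end{document}
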